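# Exact Calibration Conditions and Optimal Excess Risk Bounds for Stochastic Negative Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the retrieval of the $k$ most relevant labels out of a large number $K$. Reddi et al. (2019) showed that the ordered weighted losses behind Stochastic Negative Mining are calibrated for this task if the label distribution satisfies a tail condition. We sharpen their theorem and then remove its assumption on the distribution. First, we give a necessary and sufficient condition for calibration of binary ordered weighted losses, and a weaker sufficient condition for pairwise ones that is best possible when $k=1$. Second, for the logistic and exponential losses and every distribution, we bound the excess retrieval risk by an explicit bias plus an absolute constant times the square root of the excess surrogate risk. Finally, when $s$ of $B$ sampled negatives are kept and $k\le s\le B-k$, we show that the worst-case bias is exactly $kB/(s(K-1)+B)$. No convex loss that keeps the same negatives has a smaller bias.

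## 1 INTRODUCTION

Retrieval models often have so many labels that scoring all of them during training is impractical. A common remedy is to sample a batch of negative labels and train on those that score highest. Reddi et al. (2019) analyzed this procedure under the name *Stochastic Negative Mining* (SNM). They observed that its expected loss is an *ordered weighted loss* (OWL), which gives a weight $\theta_j$ to the $j$-th highest negative. OWLs come in a pairwise form (POWL) and a binary form (BOWL).

The statistical basis of the method is their calibration theorem (Theorem 4 in their paper). Let $\alpha_1\ge\dots\ge\alpha_K$ be the conditional label probabilities, with $\alpha_k>\alpha_{k+1}$. The theorem takes a differentiable margin function $\phi$ with $\phi'<0$ on $(-\infty,0]$. It takes $\theta_j=1/k$ for $j\le k$ and $\theta_j\le 1/k$ otherwise, with positive weights for the BOWL. It asserts calibration when

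$$\alpha_k\cdot k\sum_{j=k+1}^m\theta_j>\sum_{l=k+1}^m\alpha_l\qquad\text{for all }m>k.\tag{1}$$

The theorem gives no rate and no guarantee when (1) fails, and (1) cannot be checked without knowing the distribution. We determine what the right condition is and how much is lost without it. Our contributions are as follows.

1. **Exact calibration.** We replace (1) by a necessary and sufficient condition for BOWLs, for any margin function. For POWLs with a convex differentiable margin function we weaken (1) and give a necessary condition of the same form. Both are exact for $k=1$.

2. **Excess risk bounds for all distributions.** For logistic or exponential OWLs with non-increasing weights, excess surrogate risk $\epsilon$ implies excess retrieval risk at most $k\rho(\theta)+O(\sqrt\epsilon)$. Here $\rho(\theta)$ is explicit and the hidden constant is absolute.

3. **Exact bias of SNM.** For Top-$s$ SNM with $k\le s\le B-k$, the term $k\rho(\theta)=kB/(s(K-1)+B)$ is attained. The order of the second term is also optimal.

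4. **Optimality.** This bias is the smallest possible among all convex losses that keep $s$ of $B$ sampled negatives, including coupled losses such as the softmax.

### 1.1 Related work

Pairwise ordered weighted losses go back to Usunier et al. (2009). For $k=1$, it is classical that losses based on the single highest negative can fail when no label has probability above $1/2$ (Zhang, 2004; Liu, 2007). Yang and Koyejo (2020) developed top-$k$ calibration and showed that several top-$k$ hinge losses can be minimized by a constant vector. Finocchiaro et al. (2022) found the problems that these polyhedral losses solve, and sets of distributions on which they are consistent. These works treat particular losses rather than general weights or sampled negatives.

Mao et al. (2024) proved top-$k$ bounds of order $k\sqrt\epsilon$ for the softmax and other calibrated losses that use all labels. Their results do not cover losses with a bias. On the mining side, Rawat et al. (2020) extended SNM to hard examples, and Zhang and Stratos (2021) studied the gradient bias of hard negatives relative to the softmax. To our knowledge, (1) has remained the best calibration condition for general OWLs, and the worst-case retrieval bias of SNM was not known.

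Our proofs use several known ideas. Perturbing a block of tied scores is the method of Reddi et al. (2019), building on Zhang (2004). Comparing optimal surrogate risks at two distributions follows Bartlett et al. (2006). The simultaneous optimality of isotonic regression for many losses is classical (Barlow et al., 1972). Our smoothness condition is in the spirit of Bach (2010), and the inequality we use for log-concave tails is standard in reliability theory (Barlow and Proschan, 1975).

## 2 PRELIMINARIES AND NOTATION

The labels are $[K]=\{1,\dots,K\}$, with $K\ge2k$. A vector is *sorted* if its coordinates are non-increasing. For $v\in\mathbb R^K$, let $v^{-y}_{[j]}$ be the $j$-th largest coordinate other than $v_y$. A set $S$ of $k$ labels is a *top set* of $v$ if $v_j\ge v_i$ for all $j\in S$ and $i\notin S$.

A scorer $h$ predicts a top set of $h(x)$. Its retrieval risk $R(h)$ is the probability that this set misses the label, and its surrogate risk is $R_\ell(h)=\mathbb E\,\ell(h(X),Y)$. We write $R^*$ and $R_\ell^*$ for the infima over measurable scorers.

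For a probability vector $\alpha$, put $\Psi(\alpha,v)=\sum_y\alpha_y\ell(v,y)$ and $\Psi^*(\alpha)=\inf_v\Psi(\alpha,v)$. The two conditional excess risks of a set $S$ are

$$r(\alpha,S)=\max_{|S'|=k}\alpha(S')-\alpha(S),\qquad \mathcal E(\alpha,S)=\inf_{v:\ S\text{ is a top set of }v}\Psi(\alpha,v)-\Psi^*(\alpha).$$

**Definition 1.** The loss $\ell$ is *calibrated at* $\alpha$ if $r(\alpha,S)>0$ implies $\mathcal E(\alpha,S)>0$. Its *bias* is $\sup\{r(\alpha,S):\mathcal E(\alpha,S)=0\}$, taken over all $\alpha$ and $S$.

Ties are thus broken adversarially. For continuous losses, every tie-breaking rule gives the same $\mathcal E$.

Let $\phi$ be non-increasing with $\phi(u)\ge\mathbb I(u\le0)$, and let $\theta\in\mathbb R^{K-1}$ be non-negative with $\theta_1>0$. The POWL and the BOWL are, respectively,

$$\ell(v,y)=\sum_{j=1}^{K-1}\theta_j\,\phi\big(v_y-v^{-y}_{[j]}\big),\qquad \ell(v,y)=\phi(v_y)+\sum_{j=1}^{K-1}\theta_j\,\phi\big(-v^{-y}_{[j]}\big).$$

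**Definition 2.** The function $\phi$ is *regular* if it is convex and differentiable with $\phi'(0)<0$. For $\beta>0$, it is *$\beta$-regular* if in addition $|\phi'(u+t)|\ge e^{-\beta t}|\phi'(u)|$ for all $u$ and all $t\ge0$.

The logistic and exponential losses are $1$-regular, and the squared hinge is regular. We set $\theta_K=\theta_{K-1}$ and write

$$A_m=\sum_{l\le m}\alpha_l,\qquad \Theta_m=\sum_{j\le m}\theta_j,\qquad \Theta=\Theta_{K-1},\qquad c_m=\frac{\Theta_m}{\Theta+\theta_m},\qquad c_0=0.$$

Note that $0<c_m\le1$ for $m\in[K]$, and $c_K=1$.

## 3 CALIBRATION OF ORDERED WEIGHTED LOSSES

In this section $\theta_j=1/k$ for $j\in[k]$. For $k<m\le K$ and $x\in[0,1]$, let

$$\Lambda_m(x)=k\sum_{j=k+1}^m\theta_j+x(1-k\theta_m)\ \ge 0,$$

and let $C(m,x)$ denote the condition

$$\alpha_k\,\Lambda_m(x)>A_m-A_k .$$

Condition (1) is $C(m,0)$. When $\theta_m<1/k$, the condition gets weaker as $x$ grows.

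**Theorem 1 (Calibration).** *Let $\phi$ be regular. In parts 1–3, let $\alpha$ be sorted with $\alpha_k>\alpha_{k+1}$.*

1. *The BOWL is calibrated at $\alpha$ if and only if $C(m,A_m)$ holds for all $m>k$.*
2. *Suppose all $\theta_j\le1/k$. The POWL is calibrated at $\alpha$ if $C(m,c_m)$ holds for all $m>k$, and only if $C(m,A_m)$ holds for all $m>k$.*
3. *Suppose also that $k=1$ and $\alpha_K>0$. The first condition of part 2 is equivalent to calibration of the POWL at $\alpha$ for every regular $\phi$. The second is equivalent to calibration for at least one regular $\phi$.*
4. *For arbitrary non-negative $\theta_{k+1},\dots,\theta_{K-1}$, either loss is calibrated at every probability vector if and only if $\Theta_m\ge m/k$ for all $m\le K-1$.*

The proof is in Appendix C. As an example, let $\theta_j=1/k$ for $j\le s$ and $\theta_j=0$ otherwise, where $k\le s\le K-2$. The conditions of parts 1 and 2 then coincide: both losses are calibrated exactly when $(s-k+1)\alpha_k>1-A_k$. Condition (1) asks for $(s-k)\alpha_k>1-A_k$, which never holds when $s=k$.

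For BOWLs we can drop convexity and differentiability altogether. Define

$$H(p)=\inf_u\,[p\phi(u)+(1-p)\phi(-u)],\qquad w_l=\theta_{l-1}A_{l-1}+\theta_l(1-A_l),$$

$$p_+=\frac{\alpha_k}{\alpha_k+w_k},\qquad p_-=\max_{m>k}\frac{A_m-A_k}{\sum_{l=k+1}^m(\alpha_l+w_l)},$$

where $\theta_0A_0=0$.

**Theorem 2 (Arbitrary margin functions).** *Let $\alpha$ be sorted with $\alpha_k>\alpha_{k+1}$. For any $\phi$, the BOWL is calibrated at $\alpha$ if and only if $p_-<p_+$ and $H$ is not affine on $[p_-,p_+]$. For the hinge loss, the ramp loss and the sigmoid $2/(1+e^u)$, this holds if and only if $\alpha_k>1/(k+1)$.*

The proof is in Appendix B. The sigmoid meets the hypotheses stated before (1), and with constant weights (1) holds for every such $\alpha$. Theorem 2 therefore shows that the BOWL part of the original theorem needs a further hypothesis, such as convexity.

## 4 EXCESS RISK BOUNDS

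From now on $\theta$ is non-increasing, as it is for SNM, but its first $k$ entries need not be equal. We make no assumption on the distribution. Define the *resolution* of $\theta$ by

$$\rho=\rho(\theta)=\max_{m\in[K]}\frac{\theta_1-\theta_m}{c_m(\Theta+\theta_1)}.$$

It is invariant under scaling of $\theta$, and it vanishes exactly for constant weights.

**Theorem 3 (Excess risk).** *Let $\ell$ be a POWL or a BOWL with non-increasing weights.*

1. *If $\phi$ is regular, the bias of $\ell$ is at most $k\rho$, and $\ell$ is calibrated at every sorted $\alpha$ with $\alpha_k-\alpha_{k+1}>\rho$.*
2. *If $\phi$ is $\beta$-regular and $\Theta_k\ge1$, then for every distribution and every scorer $h$,*
$$R(h)-R^*\ \le\ k\rho+31\sqrt{\frac{\beta}{|\phi'(0)|}\,\big(R_\ell(h)-R_\ell^*\big)}.$$

The proof is in Appendix D. Its main step shows that optimal scores yield an estimate of each $\alpha_l$ lying in $[\alpha_l,\alpha_l+\rho]$, even when many scores are tied. Both terms of the bound are needed.

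**Theorem 4 (Lower bounds).** *Let $\ell$ be a POWL or a BOWL with non-increasing weights.*

1. *If $\phi$ is convex, $\theta_1=\theta_k$ and $\theta_{K-k}=\theta_{K-1}$, then the bias is at least $k\rho/4$.*
2. *Suppose $\phi$ is logistic or exponential and $\Theta_k=1$. For each $\gamma\in(0,1/2]$ there are $\alpha$ and $S$ with $r(\alpha,S)=\gamma$ and $\mathcal E(\alpha,S)\le C_0\gamma^2$, where $C_0$ is an absolute constant.*

The proof is in Appendix E.

### 4.1 Stochastic Negative Mining

*Top-$s$ SNM* draws a uniformly random set of $B\le K-1$ negatives, keeps the $s$ highest, and gives each a weight $\vartheta>0$. Its expected loss is the OWL with

$$\theta_j=\vartheta\Pr[\text{the }j\text{-th highest negative is kept}].$$

We compare it with every convex loss that uses the same scores.

**Definition 3.** A *convex $(s,B)$-mining loss* is $\ell(v,y)=\mathbb E\,L(v_y,u_1,\dots,u_B)$, where $u_1,\dots,u_B$ are the scores of the sampled negatives. The function $L:\mathbb R^{B+1}\to[0,\infty)$ is convex and depends on $u$ only through its $s$ largest values.

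Top-$s$ SNM with convex $\phi$ is an example. Another is the mined softmax $L=\log\big(1+\sum_{j\le s}e^{u_{[j]}-v_y}\big)$, where $u_{[j]}$ is the $j$-th largest sampled score. In both cases $L$ is a maximum of convex functions over subsets of size $s$.

**Theorem 5 (Exact bias and optimality).** *Let $1\le s\le B-k$. The weights of Top-$s$ SNM are non-increasing and have resolution*

$$\rho=\frac{B}{s(K-1)+B}.$$

*If $s\ge k$, every convex $(s,B)$-mining loss has bias at least $k\rho$, and Top-$s$ SNM has bias exactly $k\rho$, in either form and for every regular $\phi$. If $s<k$, every convex $(s,B)$-mining loss has bias at least $k\rho\big(1-\frac{kB}{s(K-1)}\big)$.*

The proof is in Appendix E. Consider the Top-$k$ SNM of Reddi et al. (2019), which has $\vartheta=(K-1)/(kB)$. Take $B\ge2k$ and the logistic or exponential loss. By Theorems 3–5, the worst excess retrieval risk at excess surrogate risk at most $\epsilon\in(0,1]$ lies between two absolute constant multiples of

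$$B/K+\sqrt\epsilon .$$

## 5 DISCUSSION

The tail condition (1) can be dropped at a cost of order $B/K$ for Top-$k$ SNM, and no convex way of using the same mined negatives has a lower worst-case cost. The generalization bounds of Reddi et al. (2019) improve as $B$ grows, and Theorem 5 gives the exact price in bias. For instance, take $k=s=1$, a regular $\phi$, and their batch size $B=32{,}768$. The bias is about $0.092$ for $K=325{,}056$ and about $0.012$ for $K=2{,}812{,}281$.

Some questions remain. Our POWL results require convex $\phi$, and for $k>1$ a gap remains between the two conditions of Theorem 1(2). For the mined softmax we prove only a lower bound. Finally, all excess risks are measured against unrestricted scorers, and the constant $31$ is not optimized.

# Appendix

### Appendix notation

Put $\theta_{y,l}=\theta_l$ for $l<y$ and $\theta_{y,l}=\theta_{l-1}$ for $l>y$. For sorted $v$, the two losses are

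$$\sum_{l\ne y}\theta_{y,l}\phi(v_y-v_l)\qquad\text{and}\qquad\phi(v_y)+\sum_{l\ne y}\theta_{y,l}\phi(-v_l).\tag{2}$$

The weights satisfy

$$\sum_{l\le m,\ l\ne y}\theta_{y,l}=\Theta_m-\theta_m\mathbb I(y\le m).\tag{3}$$

We also set $\theta_{l,l}=\theta_1$. If $\theta_j=1/k$ for $j\in[k]$, then

$$\theta_{y,l}=\frac1k\ \text{ for }l\le k,\qquad \sum_{l=k+1}^m\theta_{y,l}=\frac1k\Lambda_m\big(\mathbb I(y\le m)\big).\tag{4}$$

If $v_i\ge v_j$, then $v^{-i}_{[m]}\le v^{-j}_{[m]}$ for all $m$. Hence

$$v_i\ge v_j\quad\Longrightarrow\quad\ell(v,i)\le\ell(v,j).\tag{5}$$

By (5) and the rearrangement inequality, the infimum $\Psi^*(\alpha)$ may be taken over sorted $v$ when $\alpha$ is sorted.

## A Lemmas on optimal scores

Let $\phi$ be regular, and let $\alpha$ be sorted with $M\ge2$ positive entries. Since $\ell(v,y)$ is non-decreasing in $v_l$ for $l\neq y$, we may send $v_{M+1},\dots,v_K$ to $-\infty$. Their terms in (2) become constants. We interpret $\ell(v,y)$ for $y\le M$ as this limit.

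The resulting risk is continuous in the sorted vector $(v_1,\dots,v_M)$. For the POWL it is translation invariant and at least $\alpha_M\theta_1\phi(v_M-v_1)$. For the BOWL it is at least $\alpha_M(\phi(v_M)+\theta_1\phi(-v_1))$. As $\phi(u)\to\infty$ for $u\to-\infty$, the value $\Psi^*(\alpha)$ is attained.

We call such a sorted minimizer an *optimizer*. For unsorted $\alpha$, we sort the labels first. A *block* is a maximal interval of labels with equal scores. When working with an optimizer, sums over labels run over $[M]$.

Let $g=-\phi'$, which is continuous, non-negative and non-increasing. For an optimizer $v$, define

$$\begin{aligned}\text{POWL:}&\quad g_{y,l}=g(v_y-v_l),&&U_l=\sum_{m=1}^{M-1}\theta_m\,g\big(v_l-v^{-l}_{[m]}\big),\\ \text{BOWL:}&\quad g_{y,l}=g(-v_l),&&U_l=g(v_l).\end{aligned}$$

In both cases put

$$V_l=U_l+\theta_1g_{l,l}>0,\qquad D_l=\sum_y\alpha_yg_{y,l},\qquad z_l=\theta_1D_l/V_l.$$

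As functions of $l$, all these quantities are constant on blocks. Moreover $g_{y,l}$ is non-decreasing in $y$ and non-increasing in $l$, and $U_l$ is non-decreasing.

With the losses written as in (2), the negative derivative of the risk in $v_l$ is

$$F_l=\alpha_lU_l-\sum_{y\ne l}\alpha_y\theta_{y,l}g_{y,l}=\alpha_lV_l-\sum_y\alpha_y\theta_{y,l}g_{y,l}.$$

Raising $v_1,\dots,v_m$ together preserves the order. So does lowering them slightly if $m$ ends a block. Therefore

$$\sum_{l\le m}F_l\le0,\quad\text{with equality if }m\text{ ends a block}.\tag{6}$$

In particular, $F$ has a non-positive sum on each initial segment of a block and a non-negative sum on each final segment. For the POWL, terms within $[m]$ cancel, which gives

$$\sum_{l\le m}F_l=\sum_{y\le m<l}\alpha_y\theta_{l-1}g_{y,l}-\sum_{l\le m<y}\alpha_y\theta_lg_{y,l}.\tag{7}$$

At the first label $a$ of a block, $F_a\le0$ forces $D_a>0$. So for the last label $b$ of a block we may define $x_b=\sum_{y\le b}\alpha_yg_{y,b}/D_b\in[0,1]$.

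**Lemma 1.** *Let $v$ be an optimizer and let $b$ end a block.*

1. *$A_bU_b\ge D_b(\Theta_b-\theta_bx_b)$.*
2. *$x_b=A_b$ for the BOWL, and $x_b\ge c_b$ for the POWL.*
3. *$U_l\ge g(0)\min\{1,\Theta_{l-1}\}$ for all $l$.*
4. *If $v_i>v_j$, then $\ell(v,j)>\ell(v,i)$.*

*Proof.* (1) By (6), monotonicity and (3),

$$A_bU_b\ge\sum_{l\le b}\alpha_lU_l=\sum_{l\le b}\sum_{y\ne l}\alpha_y\theta_{y,l}g_{y,l}\ge\sum_y\alpha_yg_{y,b}\big(\Theta_b-\theta_b\mathbb I(y\le b)\big).$$

(2) The BOWL case is immediate. For the POWL, the two sums in (7) are equal at $m=b$. The first is at most $(\Theta-\Theta_{b-1})x_bD_b$, and the second is at least $\Theta_b(1-x_b)D_b$. Hence $x_b(\Theta+\theta_b)\ge\Theta_b$.

(3) For the POWL, the first $l-1$ terms of $U_l$ have non-positive arguments. For the BOWL, the claim is clear if $v_l\le0$. Otherwise let $b$ end the block of $l$. Then $D_b\ge g(0)$, and part 1 gives $U_l\ge g(0)\Theta_{b-1}$.

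(4) For $i<j$ there are weights $\lambda_m\ge0$ and numbers $u_m,u'_m$ with $u_m'-u_m\ge v_i-v_j$ such that

$$\ell(v,j)-\ell(v,i)\ge\sum_m\lambda_m\int_{u_m}^{u'_m}g,\qquad U_j=\sum_m\lambda_mg(u_m),\qquad U_i=\sum_m\lambda_mg(u'_m).\tag{8}$$

For the POWL take $\lambda_m=\theta_m$, $u_m=v_j-v^{-j}_{[m]}$ and $u'_m=v_i-v^{-i}_{[m]}$. For the BOWL take the single term $(\lambda,u,u')=(1,v_j,v_i)$. Part 3 gives $U_j>0$, so the claim follows from the continuity of $g$. ∎

**Lemma 2.** *Let $\alpha$ be any probability vector and $|S|=k$. Obtain $\alpha'$ by moving masses $f_{ij}\ge0$, not all zero, from labels $i\notin S$ to labels $j\in S$, with each donor keeping some mass. If $v'$ is an optimizer for $\alpha'$, then*

$$\mathcal E(\alpha,S)\ge\sum_{i,j}f_{ij}\big(\ell(v',j)-\ell(v',i)\big).$$

*Proof.* If $S$ is a top set of $v$, then (5) gives $\Psi(\alpha,v)\ge\Psi(\alpha',v)\ge\Psi(\alpha',v')$. The support of $\alpha'$ contains that of $\alpha$, so $\Psi^*(\alpha)\le\Psi(\alpha,v')$. Subtract the two inequalities. ∎

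**Lemma 3.** *Let $\theta_j=1/k$ for $j\in[k]$. If an optimizer has a block $\{a,\dots,b\}$ with $a\le k<b$, then*

$$\frac{A_k-A_{a-1}}{k-a+1}\,\Lambda_b(x_b)\le A_b-A_k.$$

*In particular, $C(b,x_b)$ fails.*

*Proof.* By (4) and (6),

$$0\ge\sum_{l=a}^kF_l=V_b\sum_{l=a}^k(\alpha_l-z_b),\qquad 0\le\sum_{l=k+1}^bF_l=V_b\big(A_b-A_k-z_b\Lambda_b(x_b)\big).$$

Combine these using $\Lambda_b\ge0$. ∎

## B Proof of Theorem 2

Let $Q(p,u)=p\phi(u)+(1-p)\phi(-u)$, and let $\omega(u)=\phi(u)-\phi(-u)$, which is non-increasing. Thus

$$u>u'\quad\Longrightarrow\quad Q(p,u)-Q(p,u')\text{ is non-increasing in }p.\tag{9}$$

Put $\mu_l=\alpha_l+w_l$, which is positive for $l\le k+1$. Take the least concave majorant of the points $(\mu_1+\dots+\mu_m,\,A_m)$ for $0\le m\le K$. Let $\hat A_m\ge A_m$ be its values at these points, and let $p_l$ be its slope on the $l$-th interval. If $\mu_l=0$, then $\alpha_l=0$ and the majorant has already reached $1$, and we set $p_l=0$.

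Then $1\ge p_1\ge\dots\ge p_K\ge0$, and $\hat A_m=A_m$ whenever $p_m>p_{m+1}$. For sorted $v$, (2) gives $\Psi(\alpha,v)=\sum_l[\alpha_l\phi(v_l)+w_l\phi(-v_l)]$. Summation by parts turns this into

$$\Psi(\alpha,v)=\sum_l\mu_lQ(p_l,v_l)+\sum_{m<K}(\hat A_m-A_m)\big(\omega(v_{m+1})-\omega(v_m)\big).\tag{10}$$

The second sum is non-negative, and it vanishes if $v_l$ depends only on $p_l$.

Choose a near-minimizer of $Q(p,\cdot)$ for each distinct slope $p$. By (9), putting these choices in the same order as the slopes does not increase the sum of their errors. So for each $\eta>0$ there is a sorted $v$, with $v_l$ depending only on $p_l$, such that $Q(p_l,v_l)\le H(p_l)+\eta$ for all $l$. It follows that $\Psi^*(\alpha)=\sum_l\mu_lH(p_l)$.

We claim that calibration fails exactly when $H$ is affine on $[p_{k+1},p_k]$, which may be a single point.

*Suppose $H$ is affine there.* An $\eta$-minimizer $u$ at the midpoint is a $2\eta$-minimizer at both endpoints. In the vector $v$ above, replace $v_l$ by

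- $u$ if $p_l\in\{p_k,p_{k+1}\}$,
- $\max\{v_l,u\}$ if $p_l>p_k$,
- $\min\{v_l,u\}$ if $p_l<p_{k+1}$.

By (9), each $Q(p_l,v_l)$ grows by at most $2\eta$. The new vector is sorted, depends only on the slopes, and has $v_k=v_{k+1}$. Letting $\eta\to0$ gives $\mathcal E(\alpha,[k-1]\cup\{k+1\})=0$.

*Suppose $\mathcal E(\alpha,S)=0$ for some $S\ne[k]$.* Take a minimizing sequence $u^n$ with top set $S$, and let $v^n$ be its sorted rearrangement. Since $A_k-\alpha(S)\ge\alpha_k-\alpha_{k+1}$, summation by parts and (5) give

$$\Psi(\alpha,u^n)-\Psi(\alpha,v^n)\ge(\alpha_k-\alpha_{k+1})\big(\ell(v^n,k+1)-\ell(v^n,k)\big).$$

The last factor equals

$$\big[\phi(v^n_{k+1})-\phi(v^n_k)\big]+\theta_k\big[\phi(-v^n_k)-\phi(-v^n_{k+1})\big].$$

Both brackets are non-negative, so both tend to zero. By (10), $Q(p_l,v^n_l)\to H(p_l)$ for $l=k,k+1$. Hence $v^n_k$ is a minimizing sequence at both $p_k$ and $p_{k+1}$. The concave function $H$ is then at most its chord on $[p_{k+1},p_k]$, so it is affine there. This proves the claim.

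It remains to identify the slopes. For $l\le k$ we have $w_l=(1-\alpha_l)/k$. So the points with $m\le k$ already form a concave polygon, whose last slope is $p_+$. The majorant of the points with $m\ge k$ has first slope $p_-$. If $p_+>p_-$, the two pieces join to form the full majorant. If $p_k>p_{k+1}$, the full majorant touches the $k$-th point and splits into these two pieces. So $p_k>p_{k+1}$ if and only if $p_+>p_-$, and then $(p_k,p_{k+1})=(p_+,p_-)$. This proves the first assertion.

For the three named functions, $H$ is a positive multiple of $\min\{p,1-p\}$, so the criterion reads $p_-<1/2<p_+$. The inequality $p_+>1/2$ means $\alpha_k>1/(k+1)$. In that case $1-A_k<\alpha_k\le A_k/k\le w_{k+1}$, which gives $p_-<1/2$. ∎

## C Proof of Theorem 1

**Part 1.** By (4), $w_k+\alpha_k/k=1/k$ and $\sum_{l=k+1}^m(w_l+\alpha_l/k)=\Lambda_m(A_m)/k$. The ratios $a/(a+w)$ and $a/(a/k+w)$ order pairs $(a,w)$ in the same way. Hence $p_-<p_+$ is equivalent to $C(m,A_m)$ for all $m>k$.

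For regular $\phi$, the function $H$ is affine on no interval of positive length. Otherwise a minimizer $u$ of $Q(p,\cdot)$ at an interior point would be a minimizer throughout the interval. Then $pg(u)=(1-p)g(-u)$ for two values of $p$, so $g(u)=g(-u)=0$. This contradicts $g(-|u|)\ge g(0)>0$. Now apply Theorem 2.

**Part 2, sufficiency.** Let $S\ne[k]$, and pick $i\in[k]\setminus S$ and $j\in S\setminus[k]$. Move a small mass from $i$ to $j$. The new vector $\alpha'$ has the same $k$ most probable labels, and after sorting it still satisfies the strict inequalities $C(m,c_m)$.

Each $\Lambda_m$ is non-decreasing. So by Lemmas 1(2) and 3, an optimizer $v'$ has no tie between positions $k$ and $k+1$. Thus $v'_i>v'_j$, and Lemmas 1(4) and 2 give $\mathcal E(\alpha,S)>0$.

**Part 2, necessity.** Suppose $C(m,A_m)$ fails. For later use, we assume only that $\theta_m\le1/k$ or $A_m=1$.

First suppose it fails strictly, so that $M>k$. We show that every optimizer has $v_k=v_{k+1}$. If not, $k$ ends a block. Then $F_k\ge0$, which means $z_k\le\alpha_k$, and the sum of $F_l$ over $k<l\le\min\{m,M\}$ is non-positive. For the POWL, $V_l$ is non-decreasing. Using also $g_{y,l}\le g_{y,k}$ and (4), we get

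$$(A_m-A_k)V_k\le\frac{D_k}{k}\Lambda_m(x),\qquad x=\frac1{D_k}\sum_{y\le m}\alpha_yg_{y,k}.$$

Since $g_{y,k}$ is non-decreasing in $y$, we have $x\le A_m$, with equality if $A_m=1$. Thus $A_m-A_k\le z_k\Lambda_m(x)\le\alpha_k\Lambda_m(A_m)$, a contradiction.

In general, let $\alpha^t$ be obtained by moving a small mass $t>0$ from $k$ to $k+1$. It is sorted and violates the condition strictly. Its optimizer $v^t$ therefore has $v^t_k=v^t_{k+1}$, so $\Psi(\alpha,v^t)=\Psi^*(\alpha^t)$. As an infimum of linear functions, $\Psi^*$ is upper semicontinuous. Letting $t\to0$ gives $\mathcal E(\alpha,[k-1]\cup\{k+1\})=0$.

**Part 3.** Take $\phi(u)=1-u$ for $u\le0$ and $\phi(u)=e^{-u}$ for $u\ge0$. If $b$ ends the first block, then $g_{y,b}=1$ for all $y$, so $x_b=A_b$. The sufficiency proof then works with $C(m,A_m)$. Together with part 2, this proves the second equivalence.

For the first, suppose $C(m,c_m)$ fails. Since $\Theta_m+c_m(1-\theta_m)=c_m(\Theta+1)$, this means

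$$\alpha_1(\Theta+1)\le A_m/c_m.\tag{11}$$

Put $T=\Theta/\alpha_K$. Let $g(u)$ equal $1-u$ for $u\le0$, equal $1$ on $[0,T]$, and equal $e^{T-u}$ for $u\ge T$. Then $\phi(u)=\int_u^\infty g$ is regular. The perturbation $\alpha^t$ makes (11) strict and does not decrease $\alpha_K$. So it suffices to show that a strict (11) forces $v_1=v_2$ at every optimizer.

Suppose $v_1>v_2$. Then $F_1=0$, so $\alpha_Kg(v_K-v_1)\le\alpha_1U_1\le\Theta$ and $v_1-v_K\le T$. Consequently $g_{y,l}=1$ for $y\le l$, and $g_{y,l}\ge1$ otherwise. This gives $U_1=\Theta$ and $D_1=\alpha_1(\Theta+1)$. By (6) and (7),

$$A_m(\Theta-\Theta_{m-1})\le\Theta_m\sum_{y>m}\alpha_yg_{y,1}.$$

Adding $\Theta_mA_m\le\Theta_m\sum_{y\le m}\alpha_yg_{y,1}$ yields $D_1\ge A_m/c_m$. This contradicts the strict form of (11).

**Part 4.** Suppose $\Theta_m<m/k$ for some $m\le K-1$. Then $m>k$ and $\Lambda_{m+1}(1)<m+1-k$. Take $\alpha$ supported on $[m+1]$, close to uniform, with $\alpha_k>\alpha_{k+1}$. Then $A_{m+1}=1$ and $C(m+1,1)$ fails. By part 1 and the necessity proof above, neither loss is calibrated at $\alpha$.

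Conversely, suppose $\Theta_m\ge m/k$ for all $m\le K-1$. Then $\Lambda_b(1)\ge b-k$ for $k<b\le K$, and $\Lambda_b(0)\ge b-k$ for $k<b<K$. As $x_K=1$, we always have $\Lambda_b(x_b)\ge b-k$. By Lemma 3, the probabilities are constant on any block containing positions $k$ and $k+1$.

Let $r(\alpha,S)>0$. Let $I$ be the set of most probable labels outside $S$, and $J$ the set of least probable labels in $S$. Move the same small mass from each $i\in I$ to each $j\in J$. Afterwards every label of $I$ is still more probable than every label of $J$. The first label of $I$ has position at most $k$, and the last label of $J$ has position above $k$. These two therefore receive different optimal scores. All terms in Lemma 2 are non-negative and one is positive, so $\mathcal E(\alpha,S)>0$. ∎

## D Proof of Theorem 3

**Lemma 4.** *If $\theta$ is non-increasing, every optimizer satisfies $\alpha_l\le z_l\le\alpha_l+\rho$ for all $l\le M$.*

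*Proof.* Let $\{a,\dots,b\}$ be the block of $l$. From $F_a\le0$ and $\theta_{y,a}\le\theta_1$ we get $\alpha_l\le\alpha_a\le z_l$. From $F_b\ge0$ and $\theta_{y,b}\ge\theta_b$ we get $\alpha_l\ge\alpha_b\ge z_l\theta_b/\theta_1$.

Next, $A_bg_{b,b}\ge x_bD_b$, and Lemma 1(2) gives $x_b\ge A_bc_b$ for both losses. So by Lemma 1(1),

$$A_bV_b\ge D_b\big(\Theta_b+(\theta_1-\theta_b)x_b\big)\ge A_bD_b\big(\Theta_b+(\theta_1-\theta_b)c_b\big)=A_bD_b\,c_b(\Theta+\theta_1).$$

Hence $z_l-\alpha_l\le(\theta_1-\theta_b)D_b/V_b\le\rho$. ∎

**Lemma 5.** *Under the hypotheses of Theorem 3(2), put $\kappa=g(0)/(2\beta)$. Every optimizer satisfies, for $i<j\le M$,*

$$\ell(v,j)-\ell(v,i)\ge\kappa\,\min\Big\{1,\frac{j-1}k\Big\}\,\frac{\alpha_i-\alpha_j-\rho}{\alpha_i}.$$

*Proof.* Let $\Delta=v_i-v_j$ and $q=\beta(\ell(v,j)-\ell(v,i))/U_j$. For $u'\ge u$, $\beta$-regularity gives

$$\beta\int_u^{u'}g\ \ge\ g(u)\big(1-e^{-\beta(u'-u)}\big)\ \ge\ g(u)-g(u').$$

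With (8), this yields $q\ge1-e^{-\beta\Delta}$ and $qU_j\ge U_j-U_i$.

The first inequality gives $D_j/D_i\ge e^{-\beta\Delta}\ge1-q$. Since $g_{j,j}\le g_{i,i}$, the second gives $V_j-V_i\le qV_j$. Hence $z_j/z_i\ge(1-q)_+^2\ge1-2q$. By Lemma 4,

$$2q\ge1-\frac{\alpha_j+\rho}{\alpha_i}.$$

Finally, $\Theta_{j-1}\ge\min\{1,(j-1)/k\}$, because $\theta$ is non-increasing and $\Theta_k\ge1$. Lemma 1(3) completes the proof. ∎

**Part 1.** Suppose $\alpha_i>\alpha_j+\rho$ for some $i\notin S$ and $j\in S$. Move a small mass from $i$ to $j$, keeping this inequality. By Lemma 4, an optimizer $v'$ for the new vector has $z_i>z_j$, and hence $v'_i>v'_j$. Lemmas 1(4) and 2 give $\mathcal E(\alpha,S)>0$. Both claims follow.

**Part 2.** Fix $\alpha$ and $S$, and write $\mathcal E=\mathcal E(\alpha,S)$. List $S$ as $j_1,\dots,j_k$ in order of increasing probability. List the other labels as $i_1,i_2,\dots$ in order of decreasing probability. The numbers $\delta_p=(\alpha_{i_p}-\rho-\alpha_{j_p})_+$ are non-increasing. With $n=\lceil k/2\rceil$,

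$$r(\alpha,S)=\sum_{p\le k}(\alpha_{i_p}-\alpha_{j_p})_+\le k\rho+2\sum_{p\le n}\delta_p.\tag{12}$$

Let $\tau=\alpha_{j_n}$. For $p\le n$, split $\delta_p=\delta_p^-+\delta_p^+$, where

$$\delta_p^-=\big(\min\{\alpha_{i_p}-\rho,\tau\}-\alpha_{j_p}\big)_+,\qquad\delta_p^+=(\alpha_{i_p}-\rho-\tau)_+.$$

We bound the two parts by separate applications of Lemma 2. Sums below run over $p\le n$, omitting zero terms.

*The lower parts.* Move $\delta_p^-/4$ from $i_p$ to $j_p$. If $\delta_p^->0$, then $\alpha'_{i_p}-\alpha'_{j_p}-\rho\ge\delta_p^-/2$ and $\alpha'_{j_p}<\tau$. The labels $j_n,\dots,j_k$ are unchanged, so at least $k/2$ labels precede $j_p$ when $\alpha'$ is sorted. Lemmas 2 and 5 and the Cauchy–Schwarz inequality give

$$\mathcal E\ge\frac\kappa{16}\sum_p\frac{(\delta_p^-)^2}{\alpha_{i_p}}\ge\frac\kappa{16}\Big(\sum_p\delta_p^-\Big)^2.$$

*The upper parts.* Let $\bar\delta=\frac1n\sum_p\delta_p^+$ and $d_p=(3\delta_p^+-\bar\delta)_+/4$, so that $\sum_pd_p\ge\frac12\sum_p\delta_p^+$. Starting again from $\alpha$, move $d_p/(3n)$ from $i_p$ to each of $j_1,\dots,j_n$.

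Label $i_p$ loses at most $\delta_p^+/4$, and each receiver gains at most $\bar\delta/4$. So if $d_p>0$, then $\alpha'_{i_p}-\alpha'_{j_q}-\rho\ge d_p$ for all $q\le n$. The receivers occupy distinct positions, all at least $2$. Their factors $\min\{1,(j-1)/k\}$ in Lemma 5 therefore sum to at least $(1+\dots+n)/k\ge n/4$. Thus

$$\mathcal E\ge\frac\kappa{12}\sum_p\frac{d_p^2}{\alpha_{i_p}}\ge\frac\kappa{48}\Big(\sum_p\delta_p^+\Big)^2.$$

Substituting both bounds into (12),

$$r(\alpha,S)\le k\rho+2\big(4+\sqrt{48}\big)\sqrt{\mathcal E/\kappa}\le k\rho+31\sqrt{\beta\mathcal E/g(0)}.$$

Apply this to the conditional label distribution $\alpha(x)$ and the set predicted by $h$, for which $\mathcal E\le\Psi(\alpha(x),h(x))-\Psi^*(\alpha(x))$. Near-minimizers can be chosen measurably from a countable dense set of score vectors, so $R_\ell^*=\mathbb E\,\Psi^*(\alpha(X))$. Jensen's inequality finishes the proof. ∎

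## E Proofs of Theorems 4 and 5

For non-increasing $\theta$, define a stochastic matrix $P$ by $P_{yy}=0$ and $P_{yl}=\theta_{y,l}/\Theta$ for $l\ne y$.

**Lemma 6.** *Let $\ell$ be a non-negative loss and let $f:\mathbb R^2\to\mathbb R$ be convex. Suppose $\ell(v,y)\ge f(v_y,(Pv)_y)$ for all $v$ and $y$, with equality when $v$ is constant. Then the bias of $\ell$ is at least $c_k+c_{K-k}-1$.*

*Proof.* The sequence $c_m$ is non-decreasing, so $\alpha_m=c_m-c_{m-1}$ defines a probability vector. By (3), the mass that $\alpha P$ puts on $[m]$ is $(\Theta_m-\theta_mc_m)/\Theta=c_m$. Hence $\alpha P=\alpha$.

Given $v$, put $t=\sum_y\alpha_yv_y=\sum_y\alpha_y(Pv)_y$. Jensen's inequality gives $\Psi(\alpha,v)\ge f(t,t)=\Psi(\alpha,t\mathbf 1)$. So constant vectors approach $\Psi^*(\alpha)$, and $\mathcal E(\alpha,S)=0$ for every $S$. Take $S$ to be the last $k$ labels. ∎

**Proof of Theorem 4(1).** By the rearrangement inequality, the expressions in (2) are lower bounds on $\ell(v,y)$ for every $v$. By Jensen's inequality, Lemma 6 applies with $f(a,b)=\Theta\phi(a-b)$ for the POWL and $f(a,b)=\phi(a)+\Theta\phi(-b)$ for the BOWL.

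Assume $\rho>0$, and let $b$ maximize $(\theta_1-\theta_b)/\Theta_b$. This maximum is at least $\rho$. By the hypotheses on $\theta$, we may take $k<b\le K-k$.

Consider distributions supported on $[b+k]$, and send the other scores to $-\infty$. Up to a constant, this gives the OWL on $b+k$ labels with total weight $Z=\Theta_{b+k-1}$. Lemma 6 for that loss shows that the bias is at least

$$\frac{k\theta_1}{Z+\theta_1}-\frac{Z-\Theta_{b-1}}{Z+\theta_b}\ \ge\ \frac{k\theta_1}{Z+\theta_1}-\frac{k\theta_b}{Z+\theta_b}\ =\ \frac{k(\theta_1-\theta_b)Z}{(Z+\theta_1)(Z+\theta_b)}.$$

Since $Z\ge\theta_1$ and $Z+\theta_b\le\Theta_b+k\theta_b\le2\Theta_b$, this is at least $k\rho/4$. ∎

**Proof of Theorem 4(2).** Give probability $(1+\gamma)/(2k)$ to each of the first $k$ labels and $(1-\gamma)/(2k)$ to each of the next $k$. Let $S$ be the second group, so $r(\alpha,S)=\gamma$. Send the other scores to $-\infty$.

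Put $Z=\Theta_{2k-1}\in[1,2]$. Replacing the $2k-1$ remaining weights by their mean does not increase the loss, and it leaves the loss unchanged on constant vectors. The new risk is a sum of terms $a\phi(u)+b\phi(-u)$, one per pair of labels for the POWL and one per label for the BOWL.

Let $(a_0,b_0)$ be the coefficients at $\gamma=0$, which are the same in every term. The ratio $b_0/a_0$ is $1$ for the POWL and $Z$ for the BOWL. The total of $a_0+b_0$ over all terms is at most $3$, and $a/a_0,\,b/b_0\in[1-\gamma,1+\gamma]$.

One constant score vector minimizes every term at $\gamma=0$. At this vector, each perturbed term has derivative $O(a_0\gamma)$. All the one-dimensional minimizers lie in a fixed compact interval, on which $\phi''$ is bounded below by a positive constant. So each term is within $O(a_0\gamma^2)$ of its minimum, with absolute constants. Summing gives $\mathcal E(\alpha,S)\le C_0\gamma^2$. ∎

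**Proof of Theorem 5.** *The resolution.* Let $N$ be the $s$-th smallest element of a uniformly random $(B-1)$-subset of $[K-2]$. Given that the $j$-th highest negative is sampled, it is kept with probability $t_j=\Pr[N\ge j]$. Hence

$$\theta_j=\theta_1t_j,\qquad\theta_1=\frac{\vartheta B}{K-1},\qquad\Theta=s\vartheta.$$

So $\theta$ is non-increasing. Since $s\le N\le K-1-B+s$, we have $t_j=1$ for $j\le s$ and $t_j=0$ for $j\ge K-k$.

The probabilities $\Pr[N=n]\propto\binom{n-1}{s-1}\binom{K-2-n}{B-1-s}$ are log-concave and supported on an interval. Therefore

$$\frac{t_n}{\Pr[N=n]}=\sum_{j\ge0}\frac{\Pr[N=n+j]}{\Pr[N=n]}$$

is non-increasing on the support. It follows that $t_{n+1}/t_n$ is non-increasing wherever it is defined, and so $t_{m+j-1}\le t_mt_j$.

Summing over $j\ge1$ gives $\theta_1(\Theta-\Theta_{m-1})\le\theta_m\Theta$, that is, $(\theta_1-\theta_m)\Theta\le\theta_1\Theta_{m-1}$. Adding $(\theta_1-\theta_m)\theta_m\le\theta_1\theta_m$ yields

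$$(\theta_1-\theta_m)(\Theta+\theta_m)\le\theta_1\Theta_m,$$

with equality at $m=K$. Thus $\rho=\theta_1/(\Theta+\theta_1)=B/(s(K-1)+B)$.

*The lower bound.* Let $L$ be as in Definition 3. As a function of any one $u_j$, it is convex, and it is constant for small enough $u_j$ because $s<B$. Hence it is non-decreasing in $u_j$.

Given a batch, let $J$ consist of its $s$ labels of smallest *index*, and let $\bar u$ be their mean score. Lower the scores outside $J$ until they are below all scores in $J$. Then average over the permutations of $J$. By monotonicity, symmetry and convexity, neither step increases $L$. The $s$ largest values now all equal $\bar u$, so

$$L(v_y,u)\ge f(v_y,\bar u),\qquad\text{where } f(a,b)=L(a,b,\dots,b).$$

A label $l\ne y$ lies in $J$ with probability $\theta_{y,l}/\vartheta$, where $\theta$ is the weight vector of Top-$s$ SNM. Hence $\mathbb E\,\bar u=(Pv)_y$. Jensen's inequality gives $\ell(v,y)\ge f(v_y,(Pv)_y)$, with equality for constant $v$.

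Since $c_{K-k}=1$, Lemma 6 shows that the bias is at least

$$c_k\ge\frac{k\theta_k}{\Theta+\theta_1}=k\rho\,t_k.$$

If $s\ge k$, then $t_k=1$, and Theorem 3(1) gives the matching upper bound for Top-$s$ SNM. If $s<k$, note that $N<k$ requires at least $s$ elements of the random subset to lie in $[k-1]$. Markov's inequality gives

$$1-t_k\le\frac{(k-1)(B-1)}{s(K-2)}\le\frac{kB}{s(K-1)}.\qquad∎$$
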